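# The Exact Price of Accuracy in Private Networked Learning of Sharp Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a network can get to the exact minimizer of a nonsmooth objective when every client has a finite budget of zero-concentrated differential privacy (zCDP). The losses are convex and Lipschitz, their sum grows linearly away from its minimizer, and privacy refers to the erasure of one record. We show that the best relative error of any interactive protocol in dimension $P$ is $\exp(-(1+o(1))C/P)$, where $C$ is given by a water-filling formula in the clients' budgets and sample sizes. This holds as $C/P\to\infty$, under a mild conditioning assumption and provided that rounding to whole records is negligible. The constant does not depend on the graph. In high dimension it is attained by a retuned version of the networked ADMM of Gauthier et al. In low dimension it is attained by a search that queries weighted geometric medians. For identical clients, removing a trusted curator takes the $K$-th root of the error, where $K$ is the number of clients. When privacy refers to the replacement of a record, we determine the constant within a factor of four, and exactly for Gaussian subgradient protocols.

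**Keywords:** Federated learning, Differential privacy, Sharp minima, Error exponent, Water-filling.

## 1. Introduction

In networked federated learning, clients train a model by exchanging messages with their neighbors, and each client protects its records by perturbing what it sends. Gauthier, Gratton, Venkategowda and Werner [1] proposed a linearized ADMM of this kind for nonsmooth objectives. Its Gaussian noise has geometrically decreasing variance, so that the iterates can approach the exact solution. Its total zCDP budget [2], however, grows geometrically with the number of iterations. This leaves a basic question open: **how many correct digits of the solution does a given total budget buy?**

The question is most interesting when the objective has a kink at its minimizer, that is, when the minimum is *sharp* [3]. Least absolute deviation, one of the test problems of [1], has this property when enough measurements are exact. A subgradient then carries as much signal near the solution as far from it, and the number of digits can be proportional to the budget. We determine the constant of proportionality.

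Earlier work falls into three groups. The first concerns private convex optimization. For general convex losses the optimal error is polynomial in the budget, with a curator [4] and without one [5]. Asi, Levy and Duchi [6] obtain faster polynomial rates under growth of order greater than one, which excludes the sharp case. Asi, Chadha, Cheng and Duchi [7] obtain nearly exponential rates with a curator, for smooth interpolation problems with quadratic growth. Their exponents hide constant and logarithmic factors.

The second group concerns geometric step decay, which converges linearly on sharp functions with exact [8] or stochastic [9, 10] subgradients. Geometrically decaying steps and noise appear in private networked optimization in [11]. For identical clients, inserting Gaussian privacy noise into the high-probability bound of [10] gives an exponent of order $C/(P\log(C/P))$ in our notation. Packing arguments [2] limit the exponent of a curator to order $C/P$.

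The third group concerns search with noisy feedback. Capacity-achieving schemes are classical on a line [12, 13, 14]. Emamjomeh-Zadeh, Kempe and Singhal [15] search a graph by querying the median of multiplicative weights. Feedback arguments give oracle lower bounds for convex optimization [16], and noisy bisection gives order-optimal locally private quantiles [17].

This paper identifies the exponent with its leading constant, over all interactive protocols and for unequal clients (Theorem V). The result assumes Lipschitz convex losses, a sharp sum and erasure adjacency. It is asymptotic in $C/P$, with the rounding and conditioning requirements stated in the theorem. We know of no earlier determination of this constant, even for one client.

The converse is a packing argument. The main work is to match it without losing a constant factor. We reweight the clients in a way that preserves the minimizer exactly. We then give a Euclidean version of the median search of [15] that works for every sharp convex function. It also borrows abstaining experts [18], second-order weights mixed over learning rates [19], and the majority rule of [20]. In high dimension, a retuning of the algorithm of [1] suffices. We do not use the convergence analysis of [1].

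Section 2 gives the model and the algorithms. Section 3 proves privacy and the converse. Section 4 proves the accuracy bounds and the main theorem. Section 5 evaluates the formula in examples.

*Mathematical notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $t_+=\max\{t,0\}$. Logarithms are natural. $D_\alpha$ is the Rényi divergence of order $\alpha$. Subgradients and minimizers are chosen by fixed measurable rules.

## 2. Private Networked Learning of Sharp Objectives

### 2.1. Distributed Empirical Risk Minimization

There are $K$ clients on a connected undirected graph, and $\mathcal N_k$ is the set of neighbors of client $k$. Client $k$ holds $M_k$ records, which we identify with their losses $\ell_{k,j}:\mathbb R^P\to\mathbb R$. The network minimizes
$$f=\sum_{k=1}^K f_k,\qquad f_k=\frac1{M_k}\sum_{j=1}^{M_k}\ell_{k,j}.$$

**Assumption 1.** *Every loss is convex and $1$-Lipschitz.*

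**Assumption 2.** *For known $R>0$ and $\mu\in(0,K]$, there is a point $w^*$ with $\|w^*\|\le R$ such that $f(w)-f(w^*)\ge\mu\|w-w^*\|$ for all $w$.*

We then call $f$ *$\mu$-sharp*. The local functions need not be sharp or share a minimizer. Privacy is required for all data satisfying Assumption 1, and accuracy only for data that also satisfy Assumption 2.

### 2.2. Privacy Model

Two data sets are neighbors if one results from the other by *erasing* a record, that is, by replacing its loss with zero [21]. A message is $\varphi$-zCDP if its laws on any two neighbors satisfy $D_\alpha\le\alpha\varphi$ for all $\alpha>1$.

**Definition I.** *A protocol is a finite sequence of messages. The transcript so far determines the next sender and a budget for its message. Given the transcript, the law of that message depends only on the sender's data and is zCDP with that budget. The protocol is admissible if the budgets of each client $k$ sum to at most $\varphi_k>0$ along every transcript. The output $\hat w$ is a function of the transcript.*

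This is the dynamic zCDP accounting of [1], extended to arbitrary messages and adaptive budgets. Let $r^*(\beta)$ be the infimum of the radii $r$ for which some admissible protocol guarantees $\|\hat w-w^*\|\le r$ with probability at least $1-\beta$ under Assumptions 1 and 2.

### 2.3. Water-Filling Weights

Put $B_k=\varphi_kM_k^2$ and define
$$C=C(\mu)=\min\Big\{\sum_kB_kx_k^2:\ 0\le x_k\le1,\ \sum_kx_k=\mu\Big\}.\tag{1}$$
The minimizer is $x_k=\min\{1,\nu/B_k\}$, with the level $\nu$ chosen so that $\sum_kx_k=\mu$. One can read $x_k$ as the share of the sharpness placed at client $k$ in the hardest instance. Define
$$b_k=\frac{B_kx_k}{C}=\frac{\min\{B_k,\nu\}}{C},\qquad F=\sum_kb_kf_k,\qquad\kappa=\sum_kb_k.$$
For identical clients, $\kappa=K/\mu$ is the condition number of $f$.

**Lemma I.** *We have $\kappa\ge1$ and $\sum_kb_k^2/B_k=1/C$, and $F$ is convex and $\kappa$-Lipschitz. If $f$ is $\mu'$-sharp at $w^*$ with $\mu'\ge\mu$, then $F$ is $v_*$-sharp at the same point, where*
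$$v_*=1+\nu(\mu'-\mu)/C\in[1,\kappa].$$

*Proof.* See Appendix A.

Both algorithms use the data in $T$ iterations. In each of them, client $k$ releases a public affine function of
$$y_k=b_k(g_k+\sigma_k\zeta_k),\qquad\sigma_k^2=\frac{T}{2B_k},\qquad\zeta_k\sim\mathcal N(0,I_P),\tag{2}$$
where $g_k$ is the average of its records' subgradients at a public point. By Lemma I, the noise in $\sum_ky_k$ has variance
$$\sigma^2=T/(2C)\tag{3}$$
in each coordinate.

### 2.4. Median Search

Fix $\epsilon\in(0,1/10]$, and put $T=\lceil4\kappa^2C/\epsilon\rceil$ and $V=\sigma^2+2\kappa^2$. A *candidate* $i$ consists of a center $\theta_i\in\mathbb R^P$, a radius $s_i>0$ and a level $v_i\in[1,\kappa]$. Its gain is $\lambda_i=(1-\epsilon)v_i/V$. Define
$$\chi_i(t)=\min\{1,(t/s_i-1)_+\},\qquad\psi_i(w)=\int_0^{\|w-\theta_i\|}\chi_i(t)\,dt,\qquad u_i=\nabla\psi_i.$$
Thus $u_i(w)$ is the unit vector from $\theta_i$ to $w$ when $\|w-\theta_i\|\ge2s_i$, and it vanishes when $\|w-\theta_i\|\le s_i$.

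Given finitely many candidates and a prior $\pi_0$, a *search* repeats three steps.

1. Choose $w_n$ minimizing $\sum_i\pi_{n-1}(i)\lambda_i\psi_i(w)$, a smoothed geometric median.
2. The clients release (2) at $w_n$. The sum $y_n$ is formed along a spanning tree and sent to everyone.
3. Set $\pi_n(i)=\pi_{n-1}(i)\exp\big(\lambda_i\langle y_n,u_i(w_n)\rangle-\tfrac12\lambda_i^2V\|u_i(w_n)\|^2\big)$.

The function in step 1 is convex, differentiable and coercive. Hence
$$\sum_i\pi_{n-1}(i)\lambda_iu_i(w_n)=0.\tag{4}$$
This identity keeps the total weight from growing in expectation, whichever subgradient is returned.

**Algorithm 1 (median search).** Let $\mathcal V=\{(1-\epsilon)^{-j}:j=0,1,\dots\}\cap[1,\kappa]$. For $v\in\mathcal V$, put $\delta_v=3R\,e^{-(1-7\epsilon)v^2C/P}$. Let $\Theta_v$ be a $\delta_v$-net of $\{\|w\|\le R\}$ with at most $(3R/\delta_v)^P$ points.

- *Stage 1.* Search for $T-\lceil\epsilon T\rceil$ iterations. The candidates are $(\theta,\,2\kappa\delta_v/\epsilon,\,v)$ for $v\in\mathcal V$ and $\theta\in\Theta_v$, with prior $1/(|\mathcal V||\Theta_v|)$.
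- *Stage 2.* Search for $\lceil\epsilon T\rceil$ iterations. The candidates are $(w,\,12\kappa^2\delta_v/\epsilon^2,\,v)$ for $v\in\mathcal V$ and every query $w$ of Stage 1, with uniform prior.
- *Output.* Among the queries of Stage 2, return the center of the smallest ball that contains more than half of them.

### 2.5. Retuned Networked ADMM

Let $d$ be the maximum degree and $\mathbf A$ the graph Laplacian divided by $4d$. Let $\omega$ be the smallest nonzero eigenvalue of $\mathbf A$. For $K=1$, take $d=1$ and $\omega=1/2$. Fix $\epsilon\in(0,1/4)$ and $\beta\in(0,1)$, and put
$$P'=\max\Big\{P,\ \frac2{\epsilon^2}\log\frac{2(1+C)}\beta\Big\},\qquad a=\frac{2C}{P'T},\qquad q=\sqrt{1-(1-4\epsilon)a},$$
$$R_n=2Rq^n,\qquad h_n=KaR_{n-1},\qquad\rho_n=\frac1{4dh_n},\qquad\frac1{\eta_k^{(n)}}=\frac1{h_n}-2\rho_n|\mathcal N_k|.$$

**Algorithm 2 (retuned ADMM).** Start from $\tilde w_k^{(0)}=\gamma_k^{(0)}=0$. For $n=1,\dots,T$, client $k$ evaluates $g_k$ at $\tilde w_k^{(n-1)}$ and computes
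$$w_k^{(n)}=\arg\min_w\Big\{\langle b_kg_k+\gamma_k^{(n-1)},w\rangle+\frac{\|w-\tilde w_k^{(n-1)}\|^2}{2\eta_k^{(n)}}+\rho_n\sum_{l\in\mathcal N_k}\Big\|w-\frac{\tilde w_k^{(n-1)}+\tilde w_l^{(n-1)}}2\Big\|^2\Big\},$$
$$\tilde w_k^{(n)}=w_k^{(n)}-h_nb_k\sigma_k\zeta_k^{(n)},\qquad\gamma_k^{(n)}=\gamma_k^{(n-1)}+\rho_n\sum_{l\in\mathcal N_k}\big(\tilde w_k^{(n)}-\tilde w_l^{(n)}\big).$$
It sends $\tilde w_k^{(n)}$ to its neighbors.

These are the updates of [1] applied to the functions $b_kf_k$. The noise variance still decreases geometrically. Here, however, the step size shrinks with the noise and the penalty grows, so every iteration has the same privacy cost.

Stack the clients' vectors as the rows of $\tilde W^{(n)}$, $G^{(n)}$ (dual variables) and $Y^{(n)}$ (the vectors (2)). Solving the quadratic problem gives
$$\tilde W^{(n)}=(I-\mathbf A)\tilde W^{(n-1)}-h_n\big(G^{(n-1)}+Y^{(n)}\big),\qquad G^{(n)}=G^{(n-1)}+\mathbf A\tilde W^{(n)}/h_n.\tag{5}$$

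## 3. Privacy Analysis

**Theorem I.** *Under Assumption 1, Algorithms 1 and 2 are admissible.*

*Proof.* Erasing a record changes $g_k$ by at most $1/M_k$. By the Gaussian mechanism [2], the release (2) is zCDP with budget $1/(2M_k^2\sigma_k^2)=\varphi_k/T$. All other operations use only the transcript. ∎

We next bound the accuracy of every admissible protocol. Define the rounded value of (1),
$$C^+=\sum_k\varphi_k\lceil M_kx_k\rceil^2.$$
The triangle inequality gives $\sqrt C\le\sqrt{C^+}\le\sqrt C+(\sum_k\varphi_k)^{1/2}$.

**Theorem II.** *Let $0<r<R$. Suppose that an admissible protocol has $\|\hat w-w^*\|\le r$ with probability at least $p>0$ on all data satisfying Assumptions 1 and 2. Then*
$$\sqrt{P\log(R/r)}\le\sqrt{C^+}+\sqrt{\log(1/p)}.$$

*Proof.* See Appendix B.

In particular, no finite budget gives exact recovery on this class. Beyond the exponent $C^+/P$, the probability of success decays exponentially.

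## 4. Convergence Analysis

### 4.1. Convergence of the Median Search

Write $L=\log(4/\beta)$. The next lemma says that a search cannot stay far from the minimizer for long.

**Lemma II.** *Let $F$ be $v_*$-sharp at $w^*$. Suppose that a candidate $i$ satisfies $v_i\le v_*$ and $\|\theta_i-w^*\|\le\epsilon s_i/(2\kappa)$. With probability at least $1-\beta/2$, the number of queries with $\|w_n-w^*\|>3s_i$ is at most*
$$\frac{T}{(1-4\epsilon)v_i^2C}\Big(\log\frac1{\pi_0(i)}+\frac{2L}\epsilon\Big).$$

*Proof.* See Appendix C.

Stage 1 therefore makes at least one accurate query. Stage 2 has only polynomially many candidates, so it needs little budget to make most of its queries accurate.

**Theorem III.** *Let Assumptions 1 and 2 hold, with $f$ being $\mu'$-sharp for some $\mu'\ge\mu$ that need not be known. Let $v_*$ be as in Lemma I. If*
$$C\ge\frac8\epsilon\Big(\log T+\frac L\epsilon\Big),\tag{6}$$
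*then with probability at least $1-\beta$ the output of Algorithm 1 satisfies*
$$\|\hat w-w^*\|\le\Big(\frac{18\kappa}\epsilon\Big)^2R\exp\Big(-(1-9\epsilon)\frac{v_*^2C}P\Big).$$
*In particular, let $\Lambda=\log(4\kappa^2C/\beta)$ and suppose that $C\ge\max\{1,1600\Lambda\}$. Then $\epsilon=4\sqrt{\Lambda/C}$ gives*
$$P\log\frac R{r^*(\beta)}\ge C-36\sqrt{C\Lambda}-P\Lambda.\tag{7}$$

*Proof.* See Appendix D.

When all $B_k$ are equal, $v_*^2C=C(\mu')$. The algorithm then adapts to the true sharpness, and $\mu$ serves only as a lower bound.

### 4.2. Convergence of the Retuned ADMM

Let $\bar w^{(n)}$ be the average of the vectors $\tilde w_k^{(n)}$, and let $e_n=\max_k\|\tilde w_k^{(n)}-\bar w^{(n)}\|$.

**Lemma III.** *If $q\ge1-\omega/2$, then $e_n\le(8h_n/\omega)\max_{j\le n}\|Y^{(j)}\|_F$.*

*Proof.* See Appendix E.

**Theorem IV.** *Let Assumptions 1 and 2 hold. Put $\Gamma=\kappa+\sigma\big(\sqrt P+\sqrt{2\log(2T/\beta)}\big)$, and take $T$ so large that*
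$$65\,\kappa Ka\Gamma\le\epsilon\omega.\tag{8}$$
*With probability at least $1-\beta$, every client in Algorithm 2 satisfies*
$$\|\tilde w_k^{(T)}-w^*\|\le3R\exp\Big(-(1-4\epsilon)\frac C{P'}\Big).$$

*Proof.* See Appendix F.

Since $a\sigma^2=1/P'$, condition (8) holds once $T$ is of order $(1+C/P')(\kappa K/\epsilon\omega)^2$, up to a logarithmic factor. The graph thus affects the number of iterations but not the exponent.

### 4.3. Privacy Accuracy Trade-off

**Theorem V.** *Fix $\beta\in(0,1)$. Consider any sequence of graphs, dimensions, sample sizes, budgets and sharpness constants such that*

1. *$C/P\to\infty$ and $\log\kappa=o(\sqrt C)$;*
2. *either $\sum_k\varphi_k=o(C)$, or all $M_kx_k$ are integers.*

*Then*
$$\log\frac R{r^*(\beta)}=(1+o(1))\,\frac CP.$$

*Proof.* Condition 2 gives $C^+=(1+o(1))C$. Theorem II with $p=1-\beta$ then gives the upper bound.

For the lower bound, suppose first that $P\le\sqrt C$. Since $\Lambda=o(\sqrt C)$, the right side of (7) is $C-o(C)$.

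If $P>\sqrt C$, apply Theorem IV with $\epsilon=C^{-1/5}$. For large $C$ we have $P'=P$. Hence $P\log(R/r^*)\ge(1-4\epsilon)C-P\log3=C-o(C)$. ∎

For identical clients, condition 2 holds whenever $M\mu/K\to\infty$. This quantity is the number of records per client needed to produce the kink.

The privacy model of [1] allows a record to be *replaced* by any other. It calibrates Gaussian noise to the resulting subgradient sensitivity $2/M_k$.

**Corollary.** *Define $r^*$ using replacement instead of erasure. Under the conditions of Theorem V,*
$$(1-o(1))\frac C{4P}\le\log\frac R{r^*(\beta)}\le(1+o(1))\frac CP.$$
*Suppose moreover that protocols may access the data only through subgradients at public points, with Gaussian noise calibrated to sensitivity $2/M_k$. Then the exponent is $(1+o(1))C/(4P)$, and condition 2 is unnecessary.*

*Proof.* Doubling every $\sigma_k$ makes both algorithms admissible under replacement and divides $C$ by four. Erasure is a special case of replacement, so Theorem II still applies. The converse for Gaussian subgradient protocols is at the end of Appendix B. ∎

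**Remark.** Algorithm 1 uses exponentially many candidates. For fixed $\epsilon,\beta,\kappa$, polynomially many suffice to get within a factor $1-10\epsilon$ of the exponent. If $P'=P$, use Algorithm 2. Otherwise $P=O(\log C)$. Split every budget into $J$ equal parts, with $C/J$ a large constant multiple of $\log C$. Run Algorithm 1 $J$ times with failure probability $\beta/J$, each time on the ball guaranteed by the previous run. Then (6) holds for each run, $2P\log(18\kappa/\epsilon)\le\epsilon C/J$, and every net has $C^{O(1)}$ points.

## 5. Examples

The following are evaluations of (1). No simulations are reported.

**Identical clients.** With common $M$ and $\varphi$, formula (1) gives $C=\varphi M^2\mu^2/K$. A trusted curator is a single client with $KM$ records and the $(\mu/K)$-sharp objective $f/K$. Its value of (1) is $KC$. When Theorem V applies to both settings,
$$\frac{r^*_{\rm network}}R=\Big(\frac{r^*_{\rm curator}}R\Big)^{(1+o(1))/K}.$$
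For general convex losses, removing the curator multiplies the privacy error by about $\sqrt K$ [4, 5]. For sharp objectives it divides the number of correct digits by $K$.

**Cautious clients.** Suppose that $J<K$ clients have $B_k=B_0$ and the others have $B_k=B$. If $\mu>J$ and $B_0\le B(\mu-J)/(K-J)$, then
$$C=JB_0+\frac{(\mu-J)^2}{K-J}B.$$
This stays bounded away from zero as $B_0\to0$, because the cautious clients can be downweighted without moving the minimizer. If $\mu\le J$, then $C\le\mu^2B_0/J\to0$. Thus $\mu$ is the threshold on the number of nearly silent clients that the network can tolerate.

**Least absolute deviation.** Let $\ell_{k,j}(w)=|\langle\xi_{k,j},w\rangle-o_{k,j}|$ with $\|\xi_{k,j}\|\le1$. Suppose that a point $w^*$ with $\|w^*\|\le R$ fits a set $I$ of records exactly. By the triangle inequality, Assumption 2 holds if every unit vector $u$ satisfies
$$\sum_{(k,j)\in I}\frac{|\langle\xi_{k,j},u\rangle|}{M_k}-\sum_{(k,j)\notin I}\frac{|\langle\xi_{k,j},u\rangle|}{M_k}\ge\mu.$$
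Theorems III and IV therefore cover regression with sparse, arbitrarily large outliers. If every measurement is noisy, $\mu$ may be so small that these bounds are uninformative.

## 6. Conclusions and Future Directions

Under the conditions of Theorem V, a private network learns $(1+o(1))C/(P\log10)$ decimal digits of a sharp minimizer, and no admissible protocol learns more. Gaussian perturbation of subgradients is optimal including the leading constant, provided that the clients are weighted by water-filling and the queries are placed suitably.

Two cases remain open. For unrestricted protocols under replacement, the constant is known only to lie between $1/4$ and $1$. When the numbers $M_kx_k$ are small and fractional, the gap between $C$ and $C^+$ may be significant.

## Appendix A. Proof of Lemma I

By the definition of $b_k$, we have $\sum_kb_kx_k=1$ and $\sum_kb_k^2/B_k=1/C$. The first identity gives $\kappa\ge1$. Convexity and the Lipschitz bound follow from Assumption 1.

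Put $b=\nu/C$ and write $F=bf-\sum_k(b-b_k)f_k$. Each $b-b_k$ is nonnegative, and it is nonzero only when $x_k=1$. Since $f_k$ is $1$-Lipschitz,
$$F(w)-F(w^*)\ge\Big(b\mu'-\sum_k(b-b_k)x_k\Big)\|w-w^*\|=\big(1+b(\mu'-\mu)\big)\|w-w^*\|.$$
A sharpness constant cannot exceed a Lipschitz constant, so $v_*\le\kappa$. ∎

## Appendix B. Proof of Theorem II

We use group privacy [2]: a $\varphi$-zCDP mechanism satisfies $D_\alpha\le\alpha m^2\varphi$ for all $\alpha>1$ on data sets joined by a chain of $m$ neighbors.

Let $m_k=\lceil M_kx_k\rceil\le M_k$. For $\|\theta\|\le R$, give client $k$ exactly $m_k$ copies of the loss $\|w-\theta\|$, and let its other losses be zero. Since $\sum_km_k/M_k\ge\mu$, Assumptions 1 and 2 hold with $w^*=\theta$. Let $\mathbb P_\theta$ be the law of the transcript. Let $\mathbb Q$ be its law when all losses are zero.

The likelihood ratio $\mathcal L_\theta=d\mathbb P_\theta/d\mathbb Q$ is a product of conditional ratios $\mathcal L_n$, one per message. Suppose that message $n$ has sender $k_n$ and budget $\varphi^{(n)}$. Group privacy gives
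$$\mathbb E_{\mathbb Q}[\mathcal L_n^\alpha\mid\text{past}]\le\exp\big(\alpha(\alpha-1)m_{k_n}^2\varphi^{(n)}\big).$$
The product of the $\mathcal L_n^\alpha$, each divided by this bound, is a supermartingale. Also $\sum_nm_{k_n}^2\varphi^{(n)}\le C^+$ along every transcript. Therefore
$$\mathbb E_{\mathbb Q}\mathcal L_\theta^\alpha\le e^{\alpha(\alpha-1)C^+}.\tag{9}$$

Draw $\theta$ uniformly from the ball of radius $R$, and put $N=P\log(R/r)$. Under $\mathbb Q$ the output is independent of $\theta$, so $\|\hat w-\theta\|\le r$ has probability at most $e^{-N}$. Hölder's inequality and (9) give
$$p\le\exp\big((\alpha-1)(C^+-N/\alpha)\big).$$
If $N\le C^+$, the theorem is immediate. Otherwise take $\alpha=\sqrt{N/C^+}$, which gives $p\le\exp\big(-(\sqrt N-\sqrt{C^+})^2\big)$. ∎

For the Gaussian subgradient protocols of the Corollary, give every record of client $k$ the loss $x_k\|w-\theta\|$ instead. A message with budget $\varphi^{(n)}$ has noise variance $2/(M_k^2\varphi^{(n)})$. Its mean differs from the mean under $\mathbb Q$ by at most $x_k$. Its conditional divergence is thus at most $\alpha x_k^2M_k^2\varphi^{(n)}/4$. Hence (9), and with it the theorem, holds with $C/4$ in place of $C^+$.

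## Appendix C. Proof of Lemma II

By (2) and (3), $y_n=\hat g_n+\sigma\zeta_n$. Here $\hat g_n\in\partial F(w_n)$, and $\zeta_n$ is a standard Gaussian vector independent of the past.

*The total weight.* For a candidate $j$, write $u=u_j(w_n)$ and $t=\lambda_j\langle\hat g_n,u\rangle$. Then $|t|\le\lambda_j\kappa\le\kappa^2/V\le1/2$. The conditional expectation of its update factor is
$$\exp\big(t-\lambda_j^2\kappa^2\|u\|^2\big)\le e^{t-t^2}\le1+t.$$
By (4), the terms $t$ cancel in the weighted sum. Thus $Z_n=\sum_j\pi_n(j)$ is a supermartingale with $Z_0=1$. With probability at least $1-e^{-L}$, its final value is at most $e^L$.

*The weight of candidate $i$.* If $\|w_n-\theta_i\|\ge s_i$, then
$$\begin{aligned}\langle\hat g_n,w_n-\theta_i\rangle&\ge F(w_n)-F(\theta_i)\\&\ge v_*\|w_n-\theta_i\|-2\kappa\|\theta_i-w^*\|\\&\ge(1-\epsilon)v_i\|w_n-\theta_i\|.\end{aligned}$$
Otherwise $u_i(w_n)=0$. Put $\chi_n=\|u_i(w_n)\|\in[0,1]$ and $c=\lambda_i^2V/2$. In both cases,
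$$\lambda_i\langle\hat g_n,u_i(w_n)\rangle\ge2c\chi_n\ge2c\chi_n^2.$$
The final weight $\pi(i)$ therefore satisfies
$$\log\pi(i)\ge\log\pi_0(i)+cH+S,\qquad H=\sum_n\chi_n^2,\qquad S=\lambda_i\sigma\sum_n\langle\zeta_n,u_i(w_n)\rangle.$$
The increments of $S$ are conditionally centered Gaussian, with variance at most $2c\chi_n^2$. Hence $\mathbb Ee^{-\epsilon S-\epsilon^2cH}\le1$. With probability at least $1-e^{-L}$, we have $S\ge-\epsilon cH-L/\epsilon$.

*Conclusion.* Both events hold with probability at least $1-\beta/2$. Since $\pi(i)$ is at most the total weight, they imply
$$(1-\epsilon)cH\le\log\frac1{\pi_0(i)}+\frac{2L}\epsilon.$$
We have $2V=T/C+4\kappa^2\le(1+\epsilon)T/C$, so
$$(1-\epsilon)c\ge\frac{(1-\epsilon)^3}{1+\epsilon}\,\frac{v_i^2C}T\ge(1-4\epsilon)\frac{v_i^2C}T.$$
Every query farther than $3s_i$ from $w^*$ is farther than $2s_i$ from $\theta_i$. It therefore contributes $1$ to $H$. ∎

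## Appendix D. Proof of Theorem III

Let $v$ be the largest element of $\mathcal V$ not exceeding $v_*$. Then $v\ge\max\{1,(1-\epsilon)v_*\}$. Note that $|\mathcal V|\le1+\epsilon^{-1}\log\kappa\le T$. By (6),
$$2\log T+2L/\epsilon\le\epsilon C/4.\tag{10}$$

*Stage 1.* Some $\theta\in\Theta_v$ lies within $\delta_v$ of $w^*$. The candidate $(\theta,s,v)$ with $s=2\kappa\delta_v/\epsilon$ satisfies the hypotheses of Lemma II. Its prior satisfies $\log(1/\pi_0)\le\log T+(1-7\epsilon)v^2C$. By (10), with probability at least $1-\beta/2$, the number of queries farther than $3s$ from $w^*$ is at most
$$T\,\frac{1-7\epsilon+\epsilon/4}{1-4\epsilon}<(1-2\epsilon)T\le T-\lceil\epsilon T\rceil.$$
Some query $w$ of Stage 1 is then within $3s$ of $w^*$.

*Stage 2.* Condition on such an outcome of Stage 1. Put $s'=6\kappa s/\epsilon=12\kappa^2\delta_v/\epsilon^2$. The candidate $(w,s',v)$ satisfies the hypotheses of Lemma II, and its prior is at least $T^{-2}$. By (10), with probability at least $1-\beta/2$, the number of queries farther than $3s'$ from $w^*$ is at most
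$$\frac{\epsilon T}{4(1-4\epsilon)}<\frac{\epsilon T}2.$$
Call the remaining queries good. They form a strict majority.

*Output.* A ball of radius $6s'$ around a good query contains all good queries. The ball selected by the output rule therefore has radius at most $6s'$. It contains a majority of the queries, and hence a good one. Thus
$$\|\hat w-w^*\|\le9s'=324(\kappa/\epsilon)^2R\,e^{-(1-7\epsilon)v^2C/P}.$$
The first claim follows from $(1-7\epsilon)(1-\epsilon)^2\ge1-9\epsilon$.

For (7), the hypothesis on $C$ gives $\Lambda\ge L>1$, then $C\ge1600$, and so $\Lambda>8$. It also gives $\epsilon\le1/10$. We have $8L/\epsilon^2\le C/2$. Moreover $T\le2\kappa^2C^{3/2}$, so $\log T\le3\Lambda/2$ and
$$8\epsilon^{-1}\log T\le3\sqrt{C\Lambda}\le C/2.$$
Thus (6) holds. Finally, $(18\kappa/\epsilon)^2\le4\kappa^2C\le e^\Lambda$ and $9\epsilon C=36\sqrt{C\Lambda}$. ∎

## Appendix E. Proof of Lemma III

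For $K=1$ there is nothing to prove. Otherwise, project (5) onto a unit eigenvector of $\mathbf A$ with eigenvalue $x\in[\omega,1/2]$. Let $E_n$, $\gamma_n$ and $y_n$ be the components of $\tilde W^{(n)}/h_n$, $G^{(n)}$ and $Y^{(n)}$. With $p=(1-x)/q$,
$$E_n=pE_{n-1}-\gamma_{n-1}-y_n,\qquad\gamma_n=\gamma_{n-1}+xE_n,\qquad E_0=\gamma_0=0.$$
Taking generating functions gives $E_n=-\sum_{j<n}c_jy_{n-j}$, where
$$\sum_{j\ge0}c_jz^j=\frac{1-z}{1-(1+p-x)z+pz^2}.$$

The hypothesis on $q$ gives $1/2\le p\le1-x/2$. Since $1+p-x=p(1+q)\le2p$, the denominator factors as $(1-tz)(1-\bar tz)$, with
$$|t|^2=p,\qquad|1-t|^2=x,\qquad(\operatorname{Im}t)^2\ge p-p^2\ge x/4.$$
Consequently
$$|c_j|=\frac{|\operatorname{Im}(t^j(t-1))|}{|\operatorname{Im}t|}\le2p^{j/2}\le2(1-\omega/4)^j.$$
This bound is uniform in $x$, and its sum over $j$ is $8/\omega$. The part of $\tilde W^{(n)}$ orthogonal to consensus thus has Frobenius norm at most $(8h_n/\omega)\max_{j\le n}\|Y^{(j)}\|_F$. This norm bounds $e_n$. ∎

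## Appendix F. Proof of Theorem IV

Condition (8) implies $a\le\omega/65$. Hence $q\ge1-a\ge1-\omega/2$, and Lemma III applies.

*Disagreement.* The noise in $Y^{(n)}$ has mean squared Frobenius norm $P\sigma^2$, and each entry has standard deviation at most $\sigma$. Gaussian concentration and a union bound show that $\|Y^{(n)}\|_F\le\Gamma$ for all $n\le T$, with probability at least $1-\beta/2$. As long as these bounds hold, Lemma III gives $e_n\le16Ka\Gamma R_n/\omega$. By (8),
$$4\kappa e_n/R_n+a\kappa^2\le\epsilon.\tag{11}$$

*One step.* Put $z_n=(\bar w^{(n)}-w^*)/R_n$ and $X_n=\|z_n\|^2$, so that $X_0\le1/4$. The dual variables sum to zero. Averaging (5) therefore gives
$$qz_n=z_{n-1}-a\hat g_n-a\sigma\zeta_n,$$
where $\hat g_n=\sum_kb_kg_k$ and $\zeta_n$ is standard Gaussian. Convexity, the Lipschitz bound and Lemma I give
$$\langle\hat g_n,\bar w^{(n-1)}-w^*\rangle\ge\|\bar w^{(n-1)}-w^*\|-2\kappa e_{n-1}.$$
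Suppose that $X_{n-1}\le1$ and that (11) holds at time $n-1$. Since $\sqrt{X_{n-1}}\ge X_{n-1}$,
$$\|z_{n-1}-a\hat g_n\|^2\le(1-2a)X_{n-1}+\epsilon a.$$

Put $\vartheta=\epsilon P'/2$ and $Q=q^2-\epsilon a=1-(1-3\epsilon)a\ge1/2$. Note that $2\vartheta a^2\sigma^2=\epsilon a$. The moment generating function of a squared Gaussian norm gives
$$\log\mathbb E\big[e^{\vartheta X_n}\mid\text{past}\big]=\frac P2\log\frac{q^2}Q+\frac\vartheta Q\|z_{n-1}-a\hat g_n\|^2\le\vartheta\Phi(X_{n-1}),$$
where
$$\Phi(X)=\frac{(1-2a)X+(1+\epsilon)a}Q=X+\frac aQ\big(1+\epsilon-(1+3\epsilon)X\big).$$
The map $\Phi$ is increasing, with fixed point $X^\circ=(1+\epsilon)/(1+3\epsilon)\in[1/4,1-\epsilon]$. For $X\ge X^\circ$ we have $\Phi(X)\le X$. For $X\le X^\circ$ we have $\Phi(X)\le X^\circ$ and $\Phi(X)-X\le3a$. In both cases,
$$\mathbb E\big[e^{\vartheta X_n}\mid\text{past}\big]\le e^{\vartheta X_{n-1}}+3\vartheta a\,e^{\vartheta X^\circ}.\tag{12}$$

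*All steps.* Let $\tau$ be the first $n$ with $X_n>1$ or $\|Y^{(n)}\|_F>\Gamma$, and let $\tau=T$ if there is none. Inequality (12) holds for $n\le\tau$. Since $\vartheta aT=\epsilon C$,
$$\mathbb Ee^{\vartheta X_\tau}\le(1+3\epsilon C)e^{\vartheta X^\circ}.$$
Markov's inequality and the definition of $P'$ give
$$\Pr(X_\tau>1)\le(1+C)e^{-\epsilon^2P'/2}\le\beta/2.$$
With probability at least $1-\beta$, therefore, $X_T\le1$ and (11) holds at time $T$. Every client then has error at most
$$R_T+e_T\le3Rq^T\le3R\,e^{-(1-4\epsilon)aT/2}=3R\,e^{-(1-4\epsilon)C/P'}.\qquad∎$$

## References

[1] F. Gauthier, C. Gratton, N. K. D. Venkategowda, S. Werner, Private networked federated learning for nonsmooth objectives, arXiv:2306.14012, 2023.

[2] M. Bun, T. Steinke, Concentrated differential privacy: simplifications, extensions, and lower bounds, TCC, 2016.

[3] J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31, 1993.

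[4] R. Bassily, A. Smith, A. Thakurta, Private empirical risk minimization: efficient algorithms and tight error bounds, FOCS, 2014.

[5] A. Lowy, M. Razaviyayn, Private federated learning without a trusted server: optimal algorithms for convex losses, ICLR, 2023.

[6] H. Asi, D. Levy, J. Duchi, Adapting to function difficulty and growth conditions in private optimization, arXiv:2108.02391, 2021.

[7] H. Asi, K. Chadha, G. Cheng, J. Duchi, Private optimization in the interpolation regime: faster rates and hardness results, arXiv:2210.17070, 2022.

[8] J.-L. Goffin, On convergence rates of subgradient optimization methods, Math. Program. 13, 1977.

[9] Y. Xu, Q. Lin, T. Yang, Stochastic convex optimization: faster local growth implies faster global convergence, ICML, 2017.

[10] D. Davis, D. Drusvyatskiy, V. Charisopoulos, Stochastic algorithms with geometric step decay converge linearly on sharp functions, arXiv:1907.09547, 2019.

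[11] Z. Huang, S. Mitra, N. Vaidya, Differentially private distributed optimization, ICDCN, 2015.

[12] M. Horstein, Sequential transmission using noiseless feedback, IEEE Trans. Inf. Theory 9, 1963.

[13] J. P. M. Schalkwijk, T. Kailath, A coding scheme for additive noise channels with feedback I: no bandwidth constraint, IEEE Trans. Inf. Theory 12, 1966.

[14] M. V. Burnashev, K. Sh. Zigangirov, An interval estimation problem for controlled observations, Probl. Inf. Transm. 10, 1974.

[15] E. Emamjomeh-Zadeh, D. Kempe, V. Singhal, Deterministic and probabilistic binary search in graphs, STOC, 2016.

[16] M. Raginsky, A. Rakhlin, Information-based complexity, feedback and dynamics in convex programming, IEEE Trans. Inf. Theory 57, 2011.

[17] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh, Lightweight protocols for distributed private quantile estimation, ICML, 2025.

[18] Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth, Using and combining predictors that specialize, STOC, 1997.

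[19] T. van Erven, W. M. Koolen, MetaGrad: multiple learning rates in online learning, NeurIPS, 2016.

[20] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu, Practical and private (deep) learning without sampling or shuffling, ICML, 2021.
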